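\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof of identifiability in a mixed-type multivariate
response regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ekvall and Molstad's identifiability theorem for
mixed-type responses driven by a latent multivariate normal regression. As in
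their theorem, the links are identity, logarithm, or logit; the dispersion
parameters and the latent variances of logit responses are known; and the
design matrix has full column rank. The main step is to recover a latent
correlation from the expected product of two responses. We realize any two
candidate correlations using the same three independent normal variables, so
that the difference of the two expected products is the mean of a positive
random variable. The proof involves no densities, no differentiation of
integrals, and no limits, and it cites no Gaussian comparison inequality. It
uses only the first two moments of the responses and also covers singular
latent covariance matrices.
\end{abstract}

\section{Introduction}

A study often records continuous measurements, counts, and binary indicators
on the same subjects. To model such a response vector $Y \in \R^r$,
\citet{EM2022} assume its elements follow conditionally independent
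generalized linear models given a latent vector $W$, with
\begin{equation}\label{eq:model}
  g_j\{\E(Y_j \mid W)\} = W_j, \quad j = 1, \dots, r,
  \qquad W \sim \rN_r(X\beta, \Sigma).
\end{equation}
Because $W$ is unobserved, it is not obvious that the distribution of the
responses determines $(\beta, \Sigma)$. Their Theorem 2.2 says it does for
identity, logarithm, and logit links, provided the dispersion parameters and
the latent variances of logit responses are known and the design has full
column rank. Our goal is to prove this by elementary means. The following
example shows where the difficulty lies.

\begin{example}[Two Bernoulli responses]\label{ex:bern}
Let $r = 2$, $X = I_2$, $\Sigma_{11} = \Sigma_{22} = 1$, and let both
responses be Bernoulli with logit links. Each $\E(Y_j)$ is strictly increasing
in $\beta_j$ and hence determines it. The only information left for
$\Sigma_{12}$ is
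\[
  \E(Y_1Y_2) = \E\left\{\frac{1}{(1 + e^{-W_1})(1 + e^{-W_2})}\right\},
\]
for which no closed form is available. One has to show that this expectation
is injective in $\Sigma_{12}$ without evaluating it.
\end{example}

\citet{EM2022} handle this step through their Lemma 2.1, by which the expected
product of increasing, non-constant functions of two jointly normal variables
is strictly increasing in the covariance.\footnote{This description is based
on their main text. We have not consulted the supplement containing their
proofs.} Monotonicity of this kind is classical, and there are two standard
routes to it. One differentiates in the correlation
\citep{Plackett1954, Price1958, Voigtlaender2017}. The other first compares
quadrant probabilities \citep{Slepian1962}, which can be done by geometric or
elementary arguments \citep{Chartres1963, Joe1990}, and then passes from
quadrants to general functions \citep{Tchen1980}. Identifiability through
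moments has also been considered by \citet{Labouriau2014}, for models with a
single random component.

We instead compare two correlations $s < t$ directly. They cut $[-1, 1]$ into
three intervals, and we take three independent normal variables whose
variances are half the lengths of those intervals. Signed sums of these
variables give pairs with correlation $s$ and pairs with correlation $t$.
Expanding one product of differences then gives the strict inequality.

The ingredients are familiar. Shared normal components are a standard way to
represent correlation \citep[e.g.][]{Tong1990}. Multiplying two differences of
the same sign is the usual proof of Chebyshev's inequality for similarly
ordered functions \citep{HLP1952}, and related four-point comparisons underlie
the work of \citet{Tchen1980} and two-point symmetrization \citep{BT1976}.
Normal vectors translated in common and in opposite directions appear in
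\citet[Section 2.6]{AG2026}, who compare them using Royen's monotonicity
theorem. What we contribute is the resulting short proof of identifiability.
We have not seen the three-variable identity \eqref{eq:key} in print, although
something so elementary may have been noticed before.

\section{Model}\label{sec:model}

\subsection{Specification}

In the model of \citet{EM2022}, $Y_j$ has conditional density
$\exp[\{y_j W_j - c_j(W_j)\}/\psi_j]$ given $W$, with respect to a suitable
measure. Here $\psi_j > 0$ is a known dispersion parameter and $c_j$ is a
cumulant function. Write $m_j = c_j' = g_j^{-1}$ for the inverse link. The
model implies
\begin{equation}\label{eq:moments}
\begin{gathered}
  W \sim \rN_r(X\beta, \Sigma), \qquad \E(Y_j \mid W) = m_j(W_j), \\
  \cov(Y \mid W) = \diag\{\psi_1 m_1'(W_1), \dots, \psi_r m_r'(W_r)\},
\end{gathered}
\end{equation}
where $X \in \R^{r \times q}$ is a known design matrix and $\beta \in \R^q$.
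We assume only \eqref{eq:moments}, so quasi-Poisson responses are included,
and we let $\Sigma$ be positive semi-definite. For $n$ observations, let
$\mathcal{Y} = [Y_1^\tsp, \dots, Y_n^\tsp]^\tsp \in \R^{rn}$ and
$\mathcal{X} = [X_1^\tsp, \dots, X_n^\tsp]^\tsp \in \R^{rn \times q}$ be the
stacked responses and design matrices. The index $i$ refers to observations,
while $j$ and $k$ refer to elements of a single observation. Throughout, $Z$
is standard normal.

\subsection{Identifiability}

The first result settles Example \ref{ex:bern} and every other pair of
response types at once. Its statement is classical; we prove it from scratch.

\begin{lemma}\label{lem:cor}
Let $f, h : \R \to \R$ be strictly increasing, with $f(Z)$ and $h(Z)$ square
integrable. Define $H(\rho) = \E\{f(U)h(V)\}$, where $(U, V)$ is bivariate
normal with standard normal margins and correlation $\rho$. Then $H$ is
strictly increasing on $[-1, 1]$.
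\end{lemma}

With the lemma in hand, the parameters can be recovered in turn: first the
latent variances, then the means, and last the covariances.

\begin{theorem}\label{thm:id}
For $i = 1, \dots, n$, let $(Y_i, W_i, X_i)$ satisfy \eqref{eq:moments} with
common parameters $(\beta, \Sigma)$ and known $\psi_1, \dots, \psi_r$. Assume
that
\begin{enumerate}
  \item[(i)] each $g_j$ is the identity, the natural logarithm, or the logit;
  \item[(ii)] $\Sigma_{jj}$ has a fixed, known value whenever $g_j$ is the
  logit; and
  \item[(iii)] $\mathcal{X}^\tsp \mathcal{X}$ is invertible.
\end{enumerate}
Then the first two moments of $\mathcal{Y}$ are finite and determine
$(\beta, \Sigma)$. In particular, two different values of $(\beta, \Sigma)$
cannot give the same distribution of $\mathcal{Y}$.
\end{theorem}

The last assertion contains Theorem 2.2 of \citet{EM2022}. Both proofs are
given in full in the Supplementary Materials below.

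\section{Discussion}

The shortest earlier route to Lemma \ref{lem:cor} that we know is Price's
formula $H'(\rho) = \E\{f'(U)h'(V)\}$, for smooth $f$ and $h$. That formula
contains the whole difficulty. To prove it one verifies a differential
equation for the bivariate normal density, or sets up a Gaussian
interpolation, and then differentiates under the integral and integrates by
parts. Those operations need bounds on $f$, $h$, and their derivatives, which
grow exponentially for the logarithmic link. The route through quadrant
probabilities needs the quadrant inequality, an integral representation or
approximation of $f$ and $h$, and a check that strictness is preserved.

In the proof below, a calculation of variances and covariances replaces these
steps. Strictness is immediate, and negative correlations and the endpoints
$\pm 1$ need no separate treatment. The theorem then follows from iterated
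expectations and the normal moment generating function.

The particular form of the links matters only for integrability and for
recovering the diagonal of $\Sigma$. If that diagonal is known and the
responses have finite second moments, the same proof applies to any strictly
increasing inverse links, for example the probit.

\appendix
\section{Supplementary Materials}

\subsection{Proof of Lemma \ref{lem:cor}}

By the Cauchy--Schwarz inequality, $f(U)h(V)$ is integrable for every $\rho$.
Fix $-1 \leq s < t \leq 1$, and let $A$, $B$, $C$ be independent centered
normal variables with
\[
  \var(A) = \frac{1 + s}{2}, \qquad
  \var(B) = \frac{1 - t}{2}, \qquad
  \var(C) = \frac{t - s}{2} > 0,
\]
where a variable with variance zero is the constant $0$. The variances sum to
one, so the four jointly normal variables
\[
  U_\pm = A + B \pm C, \qquad V_\pm = A - B \pm C
\]
are standard normal. The pairs $(U_+, V_+)$ and $(U_-, V_-)$ have covariance
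$\var(A) - \var(B) + \var(C) = t$. The pairs $(U_+, V_-)$ and $(U_-, V_+)$
have covariance $\var(A) - \var(B) - \var(C) = s$. Hence, expanding the
product,
\begin{equation}\label{eq:key}
  \E\big[\{f(U_+) - f(U_-)\}\{h(V_+) - h(V_-)\}\big] = 2\{H(t) - H(s)\}.
\end{equation}
Since $U_+ - U_- = V_+ - V_- = 2C$, both factors have the sign of $C$, and
$C \neq 0$ almost surely. The product is thus almost surely positive, so
$H(t) > H(s)$. \qed

\subsection{Proof of Theorem \ref{thm:id}}

By (i), each $m_j$ is strictly increasing, and $|m_j(w)|$ and $m_j'(w)$ are at
most $e^{|w|}$. So $m_j(W_j)$ and, by \eqref{eq:moments}, the responses have
finite second moments. Fix an observation, drop the index $i$, and write
$\mu = X\beta$ and $\sigma_j = \Sigma_{jj}^{1/2}$. We show that the first two
moments of $Y$ determine $\mu$ and $\Sigma$. Each formula below follows from
\eqref{eq:moments} by conditioning on $W$.

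\medskip\noindent\emph{Variances.}
For the logit link, $\sigma_j$ is known by (ii). For the identity link,
$\sigma_j^2 = \var(Y_j) - \psi_j$. For the logarithmic link,
$\E(Y_j) = e^{\mu_j + \sigma_j^2/2} > 0$ and
\[
  \E(Y_j^2) - \psi_j \E(Y_j) = \E(e^{2W_j}) = e^{2\mu_j + 2\sigma_j^2}
  = e^{\sigma_j^2}\{\E(Y_j)\}^2.
\]
In each case $\sigma_j$ is determined.

\medskip\noindent\emph{Means.}
Given $\sigma_j$, the mean $\E(Y_j) = \E\{m_j(\mu_j + \sigma_j Z)\}$ is
strictly increasing in $\mu_j$, because the integrand is. So $\mu_j$ is
determined.

\medskip\noindent\emph{Covariances.}
Let $j \neq k$. If $\sigma_j\sigma_k = 0$, then $\Sigma_{jk} = 0$. Otherwise
the functions $f(u) = m_j(\mu_j + \sigma_j u)$ and
$h(v) = m_k(\mu_k + \sigma_k v)$, which are now determined, satisfy the
conditions of Lemma \ref{lem:cor}. As $\cov(Y \mid W)$ is diagonal,
\[
  \E(Y_jY_k) = \E\{m_j(W_j)m_k(W_k)\}
  = H\{\Sigma_{jk}/(\sigma_j\sigma_k)\}.
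\]
By the lemma, this determines $\Sigma_{jk}$.

\medskip
Applying this to every observation determines $\Sigma$ and
$\mathcal{X}\beta$. By (iii), it also determines
$\beta = (\mathcal{X}^\tsp\mathcal{X})^{-1}\mathcal{X}^\tsp(\mathcal{X}\beta)$.
\qed

\begin{remark}
Although the theorem does not need it, \eqref{eq:key} also gives the
covariance part of Lemma 2.1 of \citet{EM2022} in its full generality. Suppose
$f$ and $h$ are only non-decreasing and non-constant, with $f(U)h(V)$
integrable at correlations $s$ and $t$. Then \eqref{eq:key} holds and the
product in it is non-negative. Pick $a > 0$ with $f(-a) < f(a)$ and
$h(-a) < h(a)$. The event $C > a + |A| + |B|$ has positive probability, and on
it $U_+, V_+ > a$ and $U_-, V_- < -a$, so the product is positive. Thus
$H(t) > H(s)$.
\end{remark}

\end{document}
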